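# The Critical Dimension for Estimating Poisson Parameters under Divergence Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the vector of counts is an admissible estimator of $p$ Poisson means, the loss being an $f$-divergence between the estimated and true mean vectors. Suppose that $f''$ is completely monotone, as it is for the Pearson, Kullback–Leibler, Hellinger and Jensen–Shannon divergences, and that the counts have finite risk. We prove that they are admissible if and only if $p\alpha\le1$, where $\alpha=1+f'''(1)/\{2f''(1)\}$. For the Pearson divergence this is the theorem of Clevenson and Zidek. Under Hellinger loss, and under every other symmetric divergence in the class, the Stein effect begins at $p=5$. Every positive integer is the last admissible dimension for some loss in the class, and for some losses the counts are admissible in all dimensions. The proof rests on the existence, for each such loss, of a prior under which every positive count is exactly its own Bayes estimate. We also treat counts with an offset, such as Anscombe's, and give an explicit estimator that improves on the counts under Hellinger loss when $p\ge5$.

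## 1 Introduction

Suppose $Y_1,\ldots,Y_p$ are independent Poisson counts with unknown positive means $\theta_1,\ldots,\theta_p$, and write $Z=\sum_iY_i$ and $\gamma=\sum_i\theta_i$. The maximum likelihood estimator of $\theta$ is $Y$ itself. The first question of shrinkage theory is how large $p$ must be before $Y$ can be beaten at every parameter value. Peng (1975) found the answer $p\ge3$ for the loss $\sum_i(\delta_i-\theta_i)^2$, and Clevenson and Zidek (1975) found $p\ge2$ for $\sum_i(\delta_i-\theta_i)^2/\theta_i$.

Most later work stays with weighted quadratic losses. See Ghosh, Hwang and Tsui (1983) and Hamura and Kubokawa (2020) for improved estimators, and Johnstone (1984, 1986) and Brown and Farrell (1985) for admissibility. The other well-studied case is entropy loss, for which Ghosh and Yang (1988) characterised the admissible linear estimators; Komaki (2004) and Li and Komaki (2022) treat the related prediction problem. For these losses Gamma priors give linear Bayes estimators, and risk differences can be handled by summation by parts.

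Stoltenberg and Hjort (2019) added a penalty for errors in the sum $\gamma$ to the Clevenson–Zidek loss, and drew attention to the question of how far dominance results survive a change of loss function. In their Remark A they observe that the square-root transformation leads to the Hellinger loss

$$L_H(\theta,\delta)=\sum_{i=1}^p(\delta_i^{1/2}-\theta_i^{1/2})^2. \tag{1.1}$$

For this loss they mention improvements on $Y$ only over regions where all proportions $\theta_i/\gamma$ are bounded away from zero. The loss (1.1) is implicit whenever normal-theory shrinkage is applied to root-transformed counts; see Brown, Greenshtein and Ritov (2013). To our knowledge the dimensions in which $Y$ is admissible under it have not been determined.

One might expect the normal answer, since the square roots are nearly normal with constant variance. Moreover, in location problems the threshold $p=3$ is insensitive to the loss (Brown, 1966; Ghosh, Mergel and Datta, 2008). We show, however, that $Y$ is admissible under (1.1) for all $p\le4$. For $p\ge5$ it is dominated by

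$$\hat\theta_i=\Bigl\{1-\frac{(N-4)_+}{8Z}\Bigr\}^2Y_i\quad\text{for }i=1,\ldots,p, \tag{1.2}$$

where $N$ is the number of positive counts and $0/0=0$.

This is one case of a general law for the losses $\sum_i\theta_if(\delta_i/\theta_i)$. If $f''$ is completely monotone and $f(0)$ is finite, then

$$Y\text{ is admissible}\quad\Longleftrightarrow\quad p\,\Bigl\{1+\frac{f'''(1)}{2f''(1)}\Bigr\}\le1. \tag{1.3}$$

Up to a constant factor, all these losses agree with that of Clevenson and Zidek to second order near $\delta=\theta$. The third-order term alone decides where the Stein effect begins, and it can remove the effect altogether.

The main difficulty is on the admissibility side. Under (1.1) no Gamma prior has $Y$ as its Bayes estimator, and it is not evident that any prior does. Asymptotic arguments, in the manner of Brown (1979) or of Hartigan's (1998) maximum likelihood prior, suggest a threshold, but admissibility requires an exact prior. We obtain one for the whole class from a maximum principle, and then read off its behaviour at infinity from the Bayes equations themselves.

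Section 2 gives the precise theorem and examples. The prior is constructed in Section 3 and is used in Section 4 to prove admissibility. Section 5 supplies the dominating estimators, also in the presence of a penalty on the sum. Section 6 shows, for power divergences of index in $(-1,1]$, that no estimator preserving the observed total can improve on $Y$. Section 7 contains some further remarks.

## 2 Divergence loss functions

Call $f$ *regular* if it is four times continuously differentiable on $(0,\infty)$, with $f''>0$, $f(1)=f'(1)=0$ and $f''(1)=1$, and if

$$|f'(x)|\le C(x^k+x^{-k})\quad\text{for some }C\text{ and }k\ge1. \tag{2.1}$$

Put $f(0)=f(0+)$, and define

$$\ell(\theta,d)=\theta f(d/\theta),\qquad L_f(\theta,\delta)=\sum_{i=1}^p\ell(\theta_i,\delta_i),\qquad \alpha=1+\tfrac12f'''(1).$$

The parameter space is $(0,\infty)^p$, estimators take values in $[0,\infty)^p$, and the risk is denoted by $R(\delta,\theta)$. The loss is convex in $\delta$, so randomised estimators need not be considered.

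Recall that $f''$ is *completely monotone* if its successive derivatives alternate in sign. By Bernstein's theorem this means that

$$f''(x)=\kappa+\int_{(0,\infty)}e^{-tx}\,\mu(\mathrm dt) \tag{2.2}$$

for some $\kappa\ge0$ and some measure $\mu$. In that case $f'$ is concave, so $f'(x)\le x-1$. If also $f(0)<\infty$, then (2.1) holds automatically, because convexity gives $-f'(x)\le f(0)/x$.

We allow an offset $a\ge0$, and write $Y+a$ for the estimator with components $Y_i+a$. Its risk is finite exactly when $a>0$ or $f(0)<\infty$.

**Theorem 1.** *Let $f$ be regular, with $f''$ completely monotone. Let $a\ge0$, with $a>0$ if $f(0)=\infty$. Then $Y+a$ is admissible under $L_f$ if and only if*

$$p(\alpha+a)\le1.$$

*The 'only if' part holds without complete monotonicity.*

The 'if' part is proved in Section 4. The 'only if' part is the case $c=0$ of Theorem 2.

**Example 2.1.** The table gives the result for $a=0$. Constant factors in $\ell$ are omitted.

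| Divergence | $\ell(\theta,d)$ | $f''(x)$ | $\alpha$ | $Y$ admissible iff |
|---|---|---|---|---|
| Pearson | $(d-\theta)^2/\theta$ | $1$ | $1$ | $p=1$ |
| Kullback–Leibler (deviance) | $d\log(d/\theta)-d+\theta$ | $1/x$ | $1/2$ | $p\le2$ |
| Hellinger | $(d^{1/2}-\theta^{1/2})^2$ | $x^{-3/2}$ | $1/4$ | $p\le4$ |
| Jensen–Shannon | $d\log\frac{2d}{d+\theta}+\theta\log\frac{2\theta}{d+\theta}$ | $2/\{x(1+x)\}$ | $1/4$ | $p\le4$ |
| Triangular | $(d-\theta)^2/(d+\theta)$ | $8/(1+x)^3$ | $1/4$ | $p\le4$ |

The last three rows agree because these losses are symmetric in $d$ and $\theta$. Symmetry means that $f(x)=xf(1/x)$, whence $f''(x)=x^{-3}f''(1/x)$ and $f'''(1)=-3/2$.

**Example 2.2.** The power divergences of Cressie and Read (1984) have $f''(x)=x^{\lambda-1}$ and $\alpha=(1+\lambda)/2$. The counts have finite risk for $\lambda>-1$, and are then admissible if and only if

$$p\le2/(1+\lambda).$$

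For $\lambda>1$ complete monotonicity fails, but only the 'only if' part is needed there. Thus every positive integer occurs as the last admissible dimension. The entropy loss is $\lambda=-1$. With $a>0$ we get the condition $pa\le1$, a case covered by Ghosh and Yang (1988).

**Example 2.3.** The blended chi-square loss $(d-\theta)^2/\{bd+(1-b)\theta\}$ of Lindsay (1994), with $0\le b<1$, has $f''(x)=(1-b+bx)^{-3}$ and $\alpha=1-3b/2$. For $b\ge2/3$ the counts are admissible in every dimension.

**Example 2.4.** Under squared error loss for the square roots, the estimator with components $(Y_i+a)^{1/2}$ is admissible if and only if $p(a+\frac14)\le1$. Anscombe's (1948) choice $a=3/8$ is therefore admissible only for $p=1$. The choice $a=1/4$ of Brown et al. (2010) is admissible exactly for $p\le2$, as in the normal model.

## 3 A prior for which the counts are Bayes

In this section $\theta$ is a scalar, $f$ is regular, and $f''$ is completely monotone.

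### 3.1 Existence.

Under a prior $e^\theta\theta^aQ(\mathrm d\theta)$, the posterior given the count $y$ is proportional to $\theta^sQ(\mathrm d\theta)$, with $s=y+a$. The derivative of $\ell(\theta,d)$ at $d=s$ is $f'(s/\theta)$. So the equation for $s$ to be the Bayes estimate is

$$\int g_s(\theta)\,Q(\mathrm d\theta)=0,\quad\text{where }g_s(\theta)=\theta^sf'(s/\theta). \tag{3.1}$$

The function $g_s$ is positive below $s$ and negative above $s$.

**Lemma 1.** *There is a nonzero measure $Q$ on $(0,\infty)$ such that, for every real $s>0$, the moment $m(s)=\int\theta^sQ(\mathrm d\theta)$ is finite, $g_s$ is integrable, and (3.1) holds.*

*Proof.* If $\mu=0$ in (2.2), then $f'(x)=x-1$, and $Q(\mathrm d\theta)=e^{-\theta}\mathrm d\theta$ will do. Assume that $\mu\ne0$.

(i) We first show that no combination

$$D(\theta)=\sum_{j=1}^nh_jg_{s_j}(\theta),\qquad0<s_1<\cdots<s_n,\quad\text{all }h_j\ne0,$$

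can be nonpositive on the whole of $(0,\infty)$. Suppose that it is.

By concavity $f'(x)/(x-1)$ is nonincreasing for $x>1$. Hence $f'(s'/\theta)/f'(s/\theta)$ stays bounded as $\theta\to0$, and

$$g_{s'}(\theta)=o\{g_s(\theta)\}\quad\text{as }\theta\to0,\text{ whenever }s'>s. \tag{3.2}$$

The first term of $D$ thus dominates near zero, and $h_1<0$.

Next, the ratio $f'(s_1/\theta)/f'(s_n/\theta)$ is bounded along some sequence $\theta\to\infty$. Otherwise it would tend to infinity, and $|f'|$ would grow faster than any power of $1/x$ along the points $x=(s_1/s_n)^j$, contrary to (2.1). Since $|f'|$ decreases on $(0,1)$, the last term of $D$ dominates along this sequence, and $h_n>0$.

It follows that $H(\theta)=\sum_jh_j\theta^{s_j}$ is negative near zero and positive near infinity. Let $\theta_0$ be its first positive zero. Integration of (2.2) gives

$$f'(x)=\kappa(x-1)+\int(e^{-t}-e^{-tx})\,\frac{\mu(\mathrm dt)}t.$$

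Because $\theta^se^{-ts/\theta}=(\theta e^{-t/\theta})^s$, we obtain

$$D(\theta)=\kappa\{H'(\theta)-H(\theta)\}+\int\{e^{-t}H(\theta)-H(\theta e^{-t/\theta})\}\,\frac{\mu(\mathrm dt)}t.$$

Now $H(\theta_0)=0$, $H'(\theta_0)\ge0$, and $H<0$ on $(0,\theta_0)$. So $D(\theta_0)>0$, a contradiction.

(ii) By (i) and the separating hyperplane theorem, the origin lies in the convex hull of the curve $\theta\mapsto(g_{s_1}(\theta),\ldots,g_{s_n}(\theta))$. Any finite set of the equations (3.1) therefore has a nonzero, finitely supported solution. Enumerate the positive rationals, and let $Q_n$ be such a solution for the first $n$ of them, scaled so that $\int\theta\,\mathrm dQ_n=1$.

(iii) For an integer $s\ge2$, the inequality $f'(x)\le x-1$ gives $g_s^+(\theta)\le s^{s-1}\theta$. For large $n$ we have $\int g_s^-\,\mathrm dQ_n=\int g_s^+\,\mathrm dQ_n$, so these integrals are bounded in $n$. Also $g_s^-(\theta)\ge|f'(\frac12)|\theta^s$ for $\theta\ge2s$. Hence every power of $\theta$ has bounded $Q_n$-integrals over every half-line $[\varepsilon,\infty)$ with $\varepsilon>0$.

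For any rational $s>0$, the function $g_s^-$ vanishes below $s$ and grows at most polynomially. So $\int|g_s|\,\mathrm dQ_n$, which equals $2\int g_s^-\,\mathrm dQ_n$ for large $n$, is bounded as well.

Let $Q$ be a vague limit on $(0,\infty)$ of a subsequence. Both $\theta^s$ and $g_s$ are $o(g_{s/2})$ at zero, by (3.2), and both are polynomially bounded at infinity. They are therefore uniformly integrable, and their integrals converge. This gives $m(1)=1$ and all the assertions for rational $s$. Dominated convergence extends them to real $s>0$. ∎

**Example 3.1.** For Hellinger loss, (3.1) reads $m(s+\frac12)=s^{1/2}m(s)$. A solution is $m(s)=\{\Gamma(s)\Gamma(s+\frac12)\}^{1/2}$. This is the moment function of a positive measure because logarithms of Gamma variables are infinitely divisible; see Berg (2005). No explicit formula is needed below.

### 3.2 Concentration and growth.

Let $P_s(\mathrm d\theta)=\theta^sQ(\mathrm d\theta)/m(s)$, with expectation $\mathrm E_s$, and put $v=\log(\theta/s)$.

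**Lemma 2.** *For all large $s$ we have $\mathrm E_s\exp(s^{1/2}|v|)\le C$. Moreover, $m(s)/\Gamma(s+\alpha)$ has a finite positive limit as $s\to\infty$.*

*Proof.* Let $\psi(v)=-f'(e^{-v})$. This function is increasing, with

$$\psi(0)=0,\quad\psi'(0)=1,\quad\psi''(0)=1-2\alpha,\quad|\psi(v)|\le C|v|e^{k|v|}.$$

Put $r=s^{1/2}$ and assume $r\ge2k$. The equations (3.1) at $s$ and at $s+r$ say that

$$\mathrm E_s\psi(v)=0\quad\text{and}\quad\mathrm E_s\{e^{rv}\psi(v-\varepsilon)\}=0,$$

where $\varepsilon=\log(1+1/r)\in[0,2/r]$. Thus $\mathrm E_sJ(rv)=0$ for

$$J(x)=re^x\psi(x/r-\varepsilon)-r\psi(x/r).$$

For $x\ge3$ we have $r\psi(x/r-\varepsilon)\ge r\psi(1/r)\ge c_0>0$, so $J(x)\ge c_0e^x-Cxe^{x/2}$. For $x\le3$ the first term of $J$ is at most $C(|x|+2)e^{x+|x|/2}$ in absolute value, which is bounded, and the second is at least $-r\psi(3/r)\ge-C$. Hence $J(x)\ge\frac12c_0e^x-C$ for all $x$, with constants free of $s$. This proves $\mathrm E_se^{rv}\le C$.

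The equation at $s-r$ gives $\mathrm E_se^{-rv}\le C$ in the same way. One replaces $v$ by $-v$, the function $\psi$ by $-\psi(-\,\cdot)$, and $\varepsilon$ by $-\log(1-1/r)\le2/r$.

Taylor expansion of $\mathrm E_s\psi(v)=0$ now yields

$$\mathrm E_sv+(\tfrac12-\alpha)\mathrm E_sv^2=O(s^{-3/2}).$$

In particular $\mathrm E_sv=O(1/s)$. The function $\Lambda=\log m$ has $\Lambda'(s)=\log s+\mathrm E_sv$ and $\Lambda''(s)=\mathrm E_sv^2+O(s^{-2})$. Therefore

$$\Lambda'(s)+(\tfrac12-\alpha)\Lambda''(s)=\log s+O(s^{-3/2}).$$

Integrate this, and use $\Lambda'(s)=\log s+o(1)$, to get $\Lambda(s)=(s+\alpha-\frac12)\log s-s+\text{const.}+o(1)$. Stirling's formula completes the proof. ∎

The prior thus behaves at infinity like $\theta^{\alpha+a-1}\mathrm d\theta$, and the product of $p$ copies behaves like $\gamma^{p(\alpha+a)-1}\mathrm d\gamma$ for the sum. The condition of Theorem 1 says that this grows no faster than Lebesgue measure. It is a recurrence condition of the kind introduced by Brown (1971) and Johnstone (1984).

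## 4 Admissibility

Assume the hypotheses of Theorem 1, with $p(\alpha+a)\le1$. We prove that

$$R(\delta,\theta)\le R(Y+a,\theta)\text{ for all }\theta\quad\Longrightarrow\quad\delta(y)=y+a\text{ for all }y. \tag{4.1}$$

The proof is by induction on $p$; the condition on $p$ is inherited by $p-1$. Let $\delta$ satisfy the left side of (4.1).

### 4.1 Zero counts.

Let $\mathcal Y$ be $\{1,2,\ldots\}^p$ if $a=\kappa=0$, and the whole sample space otherwise. We need three facts:

(a) $\delta(y)=y+a$ outside $\mathcal Y$;

(b) $\delta_i(y)=0$ whenever $y_i+a=0$;

(c) $m(y_i+a)<\infty$ for all $y\in\mathcal Y$ and all $i$.

There is nothing to prove if $a>0$. For $a=0$ we use a boundary argument of the stepwise Bayes type (Johnson, 1971; Brown and Farrell, 1985).

Here $f(0)<\infty$, and $f(x)/x^2\to\kappa/2$ as $x\to\infty$. It follows that $\mathrm E\,\ell(\theta_i,Y_i)\to\kappa/2$ as $\theta_i\to0$, since $Y_i=1$ contributes $e^{-\theta_i}\theta_i^2f(1/\theta_i)$ and the other values contribute $O(\theta_i)$. Also $\ell(\theta_i,d)\to f'(\infty)d$, where $0<f'(\infty)\le\infty$ and $\infty\cdot0=0$.

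Keep only the terms with $y_i=0$ in the risk of $\delta$, and let $\theta_i\to0$. Writing $Y^0$ for $Y$ with its $i$th component set to zero, Fatou's lemma gives

$$\mathrm E\Bigl\{\sum_{j\ne i}\ell(\theta_j,\delta_j(Y^0))+f'(\infty)\delta_i(Y^0)\Bigr\}\le\frac\kappa2+\mathrm E\sum_{j\ne i}\ell(\theta_j,Y_j). \tag{4.2}$$

If $\kappa=0$, the induction hypothesis shows that $\delta_j(Y^0)=Y_j$ for $j\ne i$; for $p=1$ there are no such $j$. Then (4.2) forces $\delta_i(Y^0)=0$. This proves (a) and (b), and (c) is part of Lemma 1.

If $\kappa>0$, then (a) is empty, and (b) follows from (4.2) because $f'(\infty)=\infty$. Finally $m(0)<\infty$, since the integrable function $g_1$ tends to $\kappa$ at zero. In this case $P_0$ is defined as well.

### 4.2 The remaining counts.

We apply the method of Blyth (1951). For $0<\varepsilon\le1$ and $M\ge1$, put

$$u(x)=(1+x)^{-\varepsilon}(1+x/M)^{-2},\qquad\rho(x)=-\frac{u'(x)}{u(x)}=\frac\varepsilon{1+x}+\frac2{M+x},$$

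and consider the prior $\Pi(\mathrm d\theta)=u(\gamma)e^\gamma\prod_i\theta_i^aQ(\mathrm d\theta_i)$. Constants below do not depend on $\varepsilon$, $M$ or $y$.

For $y\in\mathcal Y$ write $s_i=y_i+a$ and $t=\sum_is_i$. Let $\mathrm E^y$ be expectation when the $\theta_i$ are independent with laws $P_{s_i}$. Then

$$\Pr{}_\theta(Y=y)\,\Pi(\mathrm d\theta)=\nu(y)\,u(\gamma)\prod_iP_{s_i}(\mathrm d\theta_i),\quad\text{where }\nu(y)=\prod_i\frac{m(s_i)}{y_i!}.$$

By Lemma 2 and $\alpha+a\le1/p$, each factor of $\nu(y)$ is at most a constant times $\Gamma(y_i+1/p)/\{\Gamma(1/p)y_i!\}$. These numbers are the coefficients of $(1-x)^{-1/p}$, whose $p$th power is $(1-x)^{-1}$. Hence

$$\sum_{y\in\mathcal Y:\ \sum y_i=z}\nu(y)\le C\quad\text{for all }z. \tag{4.3}$$

We next compare $u(\gamma)$ with $u(t)$. The functions $u$ and $|u'|$ decrease, whereas $(1+x)^3u(x)$ and $(1+x)^4|u'(x)|$ are nondecreasing. Let $V_i=\max\{1,(1+s_i)/(1+\theta_i)\}$ and $V=\prod_iV_i$. If $x\ge\sum_i\min(\theta_i,s_i)$, then $1+t\le pV(1+x)$, and so

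$$u(x)\le CV^4u(t)\quad\text{and}\quad|u'(x)|\le CV^4u(t)\rho(t). \tag{4.4}$$

Furthermore,

$$\mathrm E^yV_i^4\le C,\quad\text{and}\quad\mathrm E^y\{V_i^4(s_i-\theta_i)f'(s_i/\theta_i)\}\le C\ \text{ if }s_i>0. \tag{4.5}$$

For large $s_i$ this follows from Lemma 2, since $V_i\le e^{|v|}$ and $0\le(s-\theta)f'(s/\theta)\le Csv^2e^{(k+1)|v|}$. For the finitely many other values it follows from Lemma 1, since $V_i\le1+s_i$.

Convexity gives $\ell(\theta,s)\le(s-\theta)f'(s/\theta)$ for $s>0$, while $\ell(\theta,0)=\theta f(0)$. So $\mathrm E^y\{u(\gamma)L_f(\theta,y+a)\}\le Cu(t)$, and by (4.3) the contribution of $\mathcal Y$ to the Bayes risk of $Y+a$ is finite. By (a) the contributions from outside $\mathcal Y$ cancel in the risk inequality. We may therefore integrate what remains against $\Pi$ and subtract. With $h_i=\delta_i(y)-s_i$ this gives

$$\sum_{y\in\mathcal Y}\nu(y)\sum_{i:\,s_i>0}\Delta_i(y)\le0,\qquad\Delta_i(y)=\mathrm E^y\bigl[u(\gamma)\{\ell(\theta_i,s_i+h_i)-\ell(\theta_i,s_i)\}\bigr]. \tag{4.6}$$

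The terms with $s_i=0$ vanish by (b). Split the loss difference in $\Delta_i$ into the linear term $h_if'(s_i/\theta_i)$ and a nonnegative remainder.

For the linear term, (3.1) and independence give $\mathrm E^y\{u(\gamma-\theta_i+s_i)f'(s_i/\theta_i)\}=0$. The mean value theorem, together with (4.4) and (4.5), then shows that

$$\bigl|\mathrm E^y\{u(\gamma)f'(s_i/\theta_i)\}\bigr|\le C_1u(t)\rho(t).$$

For the remainder, Lemma 2 provides a $K$ such that each of the following events has probability at least $\frac12$: $s_j/K\le\theta_j\le Ks_j$ if $s_j>0$, and $\theta_j\le K$ if $s_j=0$. Their intersection has probability at least $2^{-p}$. On it, $u(\gamma)/u(t)$ is bounded below, and the second derivative $f''(d/\theta_i)/\theta_i$ of the loss is at least a constant times $1/s_i$ for $|d-s_i|\le s_i/2$. By convexity the remainder is then at least a constant times

$$A_i(y)=\min(h_i^2/s_i,|h_i|).$$

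So for some $c_1>0$,

$$\Delta_i(y)\ge u(t)\{2c_1A_i(y)-C_1\rho(t)|h_i|\}.$$

Take $\varepsilon$ and $1/M$ so small that $C_1\rho\le c_1$ everywhere. Considering $|h_i|\ge s_i$ and $|h_i|<s_i$ separately, we find

$$\Delta_i(y)\ge u(t)\{c_1A_i(y)-Cs_i\rho(t)^2\}.$$

Insert this in (4.6) and use (4.3), with $t=z+pa$. The result is

$$\begin{aligned}
\sum_{y\in\mathcal Y}\nu(y)u(t)\sum_{i:\,s_i>0}A_i(y)&\le C\sum_{z=0}^\infty t\,u(t)\rho(t)^2\\
&\le C\sum_{z=0}^\infty\Bigl\{\frac{\varepsilon^2}{(1+z)^{1+\varepsilon}}+\frac{M^2}{(M+z)^{3+\varepsilon}}\Bigr\}\le C(\varepsilon+M^{-\varepsilon}).
\end{aligned}$$

Let $M\to\infty$ and then $\varepsilon\to0$. For each fixed $y$ we have $u(t)\to1$, so every $A_i(y)$ is zero. With (a) and (b) this proves (4.1), and hence the 'if' part of Theorem 1. ∎

## 5 Dominating estimators

### 5.1 General divergences, with a penalty on the sum.

Here $f$ need only be regular. Following Stoltenberg and Hjort (2019), we allow a penalty for errors in the total,

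$$L_{f,c}(\theta,\delta)=L_f(\theta,\delta)+c\,\ell\Bigl(\gamma,\sum_i\delta_i\Bigr),\qquad c\ge0.$$

Write $S_i=Y_i+a$ and $T=\sum_iS_i$, and consider

$$\delta_i=\Bigl(1-\frac\varepsilon T\,I\{\text{all }Y_j\ge n\}\Bigr)S_i\quad\text{for }i=1,\ldots,p. \tag{5.1}$$

This is shrinkage of the Clevenson–Zidek type, switched off near the boundary of the sample space. Such a switch, with $n=1$, appears in Section 5.3 of Stoltenberg and Hjort. The risk calculation reduces to the following bound.

**Lemma 3.** *Fix $a\ge0$ and $\varepsilon>0$. Let $X$ be Poisson with mean $\theta$, and let $S\ge\max(1,2\varepsilon)$ be stochastically at least as large as $X+a$. As $\theta\to\infty$,*

$$\mathrm E\Bigl[\frac S{S+W}f'\Bigl(\frac S\theta\Bigl\{1-\frac\eta{S+W}\Bigr\}\Bigr)\Bigr]\ge\frac1{\theta+W}\Bigl\{\alpha+a-\frac{(1+\eta)\theta}{\theta+W}-o(1)\Bigr\}, \tag{5.2}$$

*uniformly over such $S$ and over constants $W\ge0$ and $0\le\eta\le\varepsilon$.*

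*Proof.* Put $\omega=\theta/(\theta+W)$, $\tau=\eta\omega/\theta$ and $q(x)=x/\{1+\omega(x-1)\}$. The left side is $\omega\,\mathrm EF(S/\theta)$, where $F(x)=q(x)f'(x-\tau q(x))$. Near $x=1$ and $\tau=0$, uniformly in $\omega\in[0,1]$,

$$F(x)=(x-1)-\tau+(\alpha-\omega)(x-1)^2+O(|x-1|^3+\tau|x-1|+\tau^2). \tag{5.3}$$

As $F'(1)=1$ when $\tau=0$, there is a fixed small $r>0$ such that $F$ increases on $[1-r,1+r]$ for all large $\theta$. It continues to increase beyond $1+r$, where both its factors are positive and nondecreasing.

The event $S<(1-r)\theta$ has probability exponentially small in $\theta$. On it, the argument of $f'$ lies between $1/(2\theta)$ and $1$, so $|F(S/\theta)|\le C\theta^k$. Up to an exponentially small error, $\mathrm EF(S/\theta)$ is therefore at least the mean of $F$ at $S/\theta$ clipped to $[1-r,1+r]$. By the stochastic ordering, this is at least the mean of $F$ at the clipped value of $(X+a)/\theta$. By (5.3), that mean is $(a-\eta\omega+\alpha-\omega)/\theta+O(\theta^{-3/2})$. ∎

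**Theorem 2.** *Let $f$ be regular, let $c\ge0$, and let $a\ge0$, with $a>0$ if $f(0)=\infty$. Suppose that*

$$B=p(\alpha+a)-1+c(\alpha+pa-1)>0,$$

*and fix $0<\varepsilon<2B/(1+c)$. For all sufficiently large $n$, the estimator (5.1) has strictly smaller risk than $Y+a$ under $L_{f,c}$ at every $\theta\in(0,\infty)^p$.*

*Proof.* Let $\mathrm E^*$ denote expectation given that all $Y_j\ge n$. The counts remain independent under this conditioning. The reduction in risk equals

$$\Pr{}_\theta(\text{all }Y_j\ge n)\int_0^\varepsilon\Bigl\{\sum_{i=1}^pG_i(\eta)+cG_0(\eta)\Bigr\}\,\mathrm d\eta,$$

where

$$G_i(\eta)=\mathrm E^*\Bigl[\frac{S_i}Tf'\Bigl(\frac{S_i}{\theta_i}\Bigl\{1-\frac\eta T\Bigr\}\Bigr)\Bigr],\qquad G_0(\eta)=\mathrm E^*f'\Bigl(\frac{T-\eta}\gamma\Bigr).$$

Let $n\to\infty$, with $\theta$ and $\eta\in[0,\varepsilon]$ depending on $n$ in an arbitrary way. Bounds obtained along all such sequences are uniform. Put $\bar\theta_i=\theta_i$ if $\theta_i\ge n-n^{1/2}$, and $\bar\theta_i=n$ otherwise, and let $\bar\gamma=\sum_i\bar\theta_i\ge\gamma$.

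Under the conditional law, $S_i/\bar\theta_i\to1$ in probability, with bounded negative moments of every order. For the lower tail and the moments, note that $S_i\ge n$ and that $S_i$ is stochastically larger than a Poisson variable with mean $\theta_i$. For the upper tail, the conditional law increases stochastically with $\theta_i$. We may thus replace $\theta_i$ by $\max(\theta_i,n)\sim\bar\theta_i$, and then the probability of $Y_i\ge n$ is bounded below.

Condition also on $W_i=T-S_i$. If $\theta_i\ge n-n^{1/2}$, Lemma 3 applies. Otherwise the argument of $f'$ in $G_i$ is at least $(n-\varepsilon)/(n-n^{1/2})$, so the integrand is at least $\frac12n^{1/2}/(n+W_i)$ for large $n$. In both cases the conditional mean is at least the right side of (5.2), evaluated at $\bar\theta_i$ and $W_i$.

The ratio $\bar\gamma/(\bar\theta_i+W_i)$ tends to one in probability and is at most $\max(1,\max_j\bar\theta_j/S_j)$. Its first two moments therefore tend to one, and

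$$\bar\gamma\,G_i(\eta)\ge\alpha+a-(1+\eta)\bar\theta_i/\bar\gamma-o(1). \tag{5.4}$$

We also claim that

$$\bar\gamma\,G_0(\eta)\ge\alpha+pa-1-\eta-o(1). \tag{5.5}$$

Pass to a subsequence along which $\gamma/\bar\gamma$ converges. If the limit is one, apply Lemma 3 to $T$, with $W=0$ and with $pa$ in place of $a$. If not, then eventually $\gamma\le b\bar\gamma$ for some $b<1$, and the integrand of $G_0$ is at least $f'((T-\varepsilon)/(b\bar\gamma))$. This tends in probability to $f'(1/b)>0$. Its negative part is uniformly integrable, by (2.1) and the bounds on negative moments. So $\bar\gamma G_0(\eta)\to\infty$, and (5.5) holds again.

By (5.4) and (5.5), $\bar\gamma$ times the integral in the risk reduction is at least $\varepsilon\{B-\frac12(1+c)\varepsilon\}-o(1)$, uniformly in $\theta$. This is positive for large $n$. ∎

The case $c=0$ completes the proof of Theorem 1. For $a=0$ the condition reads $p\alpha-1>c(1-\alpha)$. The Pearson divergence has $\alpha=1$, so $c$ drops out, in agreement with Stoltenberg and Hjort's result that $Y$ is inadmissible for all $c$ when $p\ge2$. For Hellinger loss the condition is $p>4+3c$.

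### 5.2 An explicit estimator for Hellinger loss.

Under (1.1) the large threshold $n$ can be avoided. As in Peng (1975), we let the amount of shrinkage depend on the number of positive counts. The proof of the next lemma uses the Cramér–Rao bound as a differential inequality, an idea due to Hodges and Lehmann (1951).

**Lemma 4.** *If $X$ is Poisson with mean $\tau$, then $r(\tau)=\mathrm E(X^{1/2}-\tau^{1/2})^2\ge\frac14(1-e^{-\tau})$.*

*Proof.* For $\tau\le1$ the term $X=0$ gives $r(\tau)\ge\tau e^{-\tau}>\tau/4$. This suffices on that range, and shows that $r(1)>\frac14$.

Put $\xi=\tau^{1/2}$ and $b(\xi)=\xi-\mathrm EX^{1/2}>0$. Then $r=2\xi b$ and $\operatorname{Var}X^{1/2}=r-b^2$. The Fisher information for $\xi$ is $4$, so $r-b^2\ge\frac14(1-b')^2$. Wherever $r\le\frac14$ we must have $b'>0$, and hence $\mathrm dr/\mathrm d\xi>0$. So $r$ cannot descend to $\frac14$ after $\tau=1$. ∎

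**Theorem 3.** *Under $L_H$ the estimator (1.2) satisfies*

$$R(Y,\theta)-R(\hat\theta,\theta)\ge\mathrm E_\theta\frac{(N-4)_+^2}{64Z}.$$

*For $p\ge5$ the right side is positive at every $\theta$.*

*Proof.* Let $X$ be a Poisson variable, with its mean shown as a subscript. Take $0<u<1$ and $\tau=u\theta_i$. Since $\mathrm E_\tau(\tau X)^{1/2}=\tau-\frac12r(\tau)$, Lemma 4 gives

$$\mathrm E_\tau\{X-(\theta_iX)^{1/2}\}\ge\mathrm E_\tau\bigl[(1-u^{-1/2})X+\tfrac18u^{-1/2}I\{X\ge1\}\bigr].$$

For a constant $W\ge0$, multiply by $u^{W-1}e^{-(1-u)\theta_i}$, and use the identity $e^{-(1-u)\theta_i}\mathrm E_{u\theta_i}h(X)=\mathrm E_{\theta_i}\{u^Xh(X)\}$. Integration over $0<u<1$ yields

$$\mathrm E_{\theta_i}\frac{X-(\theta_iX)^{1/2}}{X+W}\ge\mathrm E_{\theta_i}\frac{I\{X\ge1\}}{X+W-\frac12}\Bigl\{\frac18-\frac X{2(X+W)}\Bigr\}, \tag{5.6}$$

where the terms with $X=0$ are zero on both sides.

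With $\phi=(N-4)_+/(8Z)$, the reduction in loss is

$$2\phi\sum_i\{Y_i-(\theta_iY_i)^{1/2}\}-\phi^2Z.$$

Given the counts other than $Y_i$, the number $N$ is constant on $\{Y_i\ge1\}$. So (5.6) applies to the $i$th term, with $W=Z-Y_i$. Summing over $i$, the reduction in risk is at least

$$\mathrm E_\theta\Bigl\{\frac{(N-4)_+^2}{32(Z-\frac12)}-\frac{(N-4)_+^2}{64Z}\Bigr\}\ge\mathrm E_\theta\frac{(N-4)_+^2}{64Z}.\qquad∎$$

## 6 Estimators that preserve the sum

The estimators of Section 5 lower the estimated total, the side effect that motivated Stoltenberg and Hjort (2019). They examined particular estimators with $\sum_i\delta_i=Z$, and found improvements only on parts of the parameter space. The prior of Lemma 1 shows that this is unavoidable for a whole range of losses. For the Pearson loss, the multinomial statement below is known; see Olkin and Sobel (1979).

**Theorem 4.** *Let $L_f$ be the power divergence of index $-1<\lambda\le1$, and let $p$ be arbitrary. If $\sum_i\delta_i(y)=\sum_iy_i$ for all $y$, and $R(\delta,\theta)\le R(Y,\theta)$ for all $\theta$, then $\delta=Y$. Consequently, for every multinomial sample size, the observed proportions are admissible under the same divergence among estimators that are probability vectors.*

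*Proof.* We use induction on $p$, the case $p=1$ being trivial. Inequality (4.2) was derived without any restriction on $p$. If $\lambda=1$, facts (a)–(c) of Section 4.1 follow as before.

If $\lambda<1$, then $\kappa=0$. Add $\delta_i(Y^0)$ to one of the other components, obtaining a sum-preserving estimator in dimension $p-1$. We have $\ell(\theta,d+d')\le\ell(\theta,d)+f'(\infty)d'$, strictly if $d'>0$. By (4.2) the new estimator is at least as good as the counts, so by induction it equals them. Equality must then hold throughout, which forces $\delta_i(Y^0)=0$. Thus (a)–(c) hold here too.

Now take the prior $e^\gamma\prod_i\tilde Q(\mathrm d\theta_i)$, where $\tilde Q$ is the image of $Q$ under $\theta\mapsto\theta/2$. A point $y\in\mathcal Y$ has marginal weight $2^{-z}\nu(y)$, with $z=\sum_iy_i$, and given $y$ the variables $2\theta_i$ have laws $P_{y_i}$. Power divergences satisfy

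$$f'(2x)=2^\lambda f'(x)+f'(2).$$

By this identity and Lemmas 1 and 2, the posterior expected loss of $Y$ is finite and grows at most polynomially in $z$, as does $\nu(y)$. So the contribution of $\mathcal Y$ to the Bayes risk of $Y$ is finite.

The identity and (3.1) also show that $f'(y_i/\theta_i)$ has posterior mean $f'(2)$ for every $i$ with $y_i\ge1$. The linear terms in the posterior loss difference therefore add up to $f'(2)\sum_i(\delta_i-y_i)=0$. By strict convexity the difference is positive unless $\delta(y)=y$. Hence $\delta=Y$.

For the last assertion, let $\hat\pi$ be at least as good as the observed proportions for samples of size $n$. Put $\delta=n\hat\pi$ when $Z=n$, and $\delta=Y$ otherwise. With $\pi=\theta/\gamma$, direct calculation gives

$$L_f(\theta,n\hat\pi)=\ell(\gamma,n)+n^{1+\lambda}\gamma^{-\lambda}L_f(\pi,\hat\pi).$$

Since $Y$ given $Z=n$ is multinomial with probabilities $\pi$, the estimator $\delta$ is at least as good as $Y$. So $\hat\pi=Y/n$. ∎

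## 7 Concluding remarks

*A. Weights and unequal exposures.* Theorem 1 holds unchanged for $\sum_iw_i\ell(\theta_i,\delta_i)$ with fixed positive weights. In Section 4 only constants are affected. In (5.1) one uses $\varepsilon/w_i$ for the $i$th component, and (5.4) leads to the lower bound $\varepsilon\{p(\alpha+a)-1-\varepsilon/(2\min_iw_i)\}-o(1)$. As $\ell$ is homogeneous of degree one, this also covers the estimation of rates from counts with unequal exposures.

*B. One estimator for several losses.* The loss enters (5.1) only through the permitted values of $\varepsilon$ and $n$. For $p\ge5$, take $a=0$, $\varepsilon=\frac14$ and $n$ large. The resulting estimator dominates $Y$ under all five losses of Example 2.1 at once. For $p\le4$, by (4.1), every estimator other than $Y$ is somewhere worse than $Y$ under Hellinger loss. This applies in particular to the estimators of Peng, of Clevenson and Zidek, and of Stoltenberg and Hjort, whenever they differ from $Y$.

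*C. Questions left open.* We do not know whether the 'if' part of Theorem 1 holds for every regular $f$. For the penalised loss with $c>0$, Theorem 2 gives a sufficient condition for inadmissibility, and we have not shown it to be necessary. Nor do we claim that (1.2) or (5.1) is itself admissible. The priors $u(\gamma)e^\gamma\prod_iQ(\mathrm d\theta_i)$ are natural candidates for producing admissible improvements.
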